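# A Short Proof that 2-Letter Rigid Grammars Are Learnable from Strings in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seginer showed that rigid classical categorial grammars over two letters can be learned from positive strings in linear time. We give a short, self-contained proof by means of a simpler algorithm. The algorithm undoes one substitution at a time and follows both alternatives whenever there is a choice. In linear time, with unit-cost arithmetic, it computes a compact and exact description of the grammars which generate a sample, and selects one with a minimal language. If the sample has two or more strings, these grammars are finite in number. Every non-empty language in the class has a subset of at most two strings whose presence in the sample makes the selection correct.

## 1 Introduction

A classical categorial grammar is *rigid* if it gives each letter a single type. Kanazawa [4] proved that rigid grammars can be identified in the limit, in Gold's sense, from positive strings. Over unrestricted alphabets, Costa Florêncio [3] showed that doing so consistently is NP-hard. Over two letters, Seginer [6] characterized the grammars by means of graphs and described a linear time learner. It finds all grammars consistent with a sample, prefers minimal languages, and converges on a suitable pair of strings.

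The learner of [6] works in stages. It locates a letter count in the Stern-Brocot tree, trims an auxiliary graph, extracts building blocks from the ends of a sample string, and parses the sample from both sides. It then tests three special forms of language before turning to the general case. That paper, the only treatment we know of, states its structure theorem without proof and gives only part of the algorithm for the last stage.

We prove both the structure theorem and the learning result, replacing these stages by one recursion. Two counting arguments make this possible. First, a substitution can be undone in at most two relevant ways, and a step with two outcomes is followed by a step with at most one. The sample shrinks faster than the alternatives multiply, so we never have to decide between them. Second, the recursive rule of the grammar can be found by trying every candidate, because the more candidates there are, the cheaper each is to test. One further lemma gives both minimality and convergence from two strings.

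The graphs, their division into a base and a loop, and the use of Euclid's algorithm on letter counts are due to Seginer. So is the idea of resolving ambiguity with one specially built string, and condition (B) of Sect. 3.3 underlies Algorithm 3 of [6]. Our substitutions are Sturmian morphisms, and undoing them successively is a standard technique [5, Ch. 2]. The weight of a string is a count invariant in the style of van Benthem [1]. In Sect. 3.4 we use an easy special case of Nielsen's theorem on automorphisms of the free group (see [2]), which we verify directly. No result of these works is assumed.

Sect. 2 describes the grammars and their languages. Sect. 3 states and proves the learning theorem.

## 2 Graphs and Codes for Grammars

Types are built from primitive types, among them the distinguished type $t$, by forming $X/A$ and $A\backslash X$. We write $X|A$ for either, and say that this type *takes* $A$. A string of type $X/A$ followed by a string of type $A$ has type $X$. So does a string of type $A$ followed by one of type $A\backslash X$. From now on a *grammar* $G$ assigns one type to each of the letters $a,b$. Its language $L(G)$ is the set of strings of type $t$, and we consider only grammars for which it is non-empty.

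The *graph* of $G$ has a node for every type that some string has. Whenever $X|A$ and $A$ are both nodes, $X|A$ has an *argument edge* to $A$ and a *functor edge* to $X$, and is marked with its main slash. The types of the letters are the *start nodes*, and $t$ is the *terminal node*. If there are no edges, the language is $\{a\}$, $\{b\}$ or $\{a,b\}$.

### 2.1 The Shape of the Graphs

**Theorem 1 (Seginer).** *A graph with at least one edge and a terminal node represents a grammar iff, for some $d\ge1$, it has nodes $T_0,\dots,T_{d+1}$, of which $T_0,T_1$ are the start nodes, such that:*

1. *For each $1\le i\le d$ there is a path of $k_i\ge1$ functor edges from $T_{i-1}$ to $T_{i+1}$. Each node of this path except the last has an argument edge to $T_i$ and carries a slash, which may be either one.*
2. *There are no other nodes or edges. The nodes $T_i$ and the inner nodes of the paths are all distinct, except that $T_d=T_{d+1}$ is allowed.*
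3. *The terminal node is $T_d$ or $T_{d+1}$.*

This is Theorem 1 of [6], in whose notation $T_{2j}=p_\beta(y_j)$ and $T_{2j+1}=p_\alpha(x_j)$.

*Proof.* Since there is an edge, the type $T_0$ of one letter takes the type $T_1$ of the other. Given that $T_{i-1}$ takes $T_i$, remove as many outer arguments $T_i$ as possible:
$$T_{i-1}=(\cdots(T_{i+1}|T_i)\cdots)|T_i\qquad(k_i\ge1\text{ arguments}).\tag{1}$$
Continue if $T_i$ takes $T_{i+1}$. The types get shorter, so we stop at some $i=d$, and then neither of $T_d,T_{d+1}$ takes the other.

List the types from which an argument was removed, in order. Each is a proper subterm of the one before, and $T_d,T_{d+1}$ are proper subterms of the last. This gives the distinctness in 2. By induction on $i$, all these types are types of strings and have the edges in 1. Each listed type takes only its argument in (1). The types $T_d,T_{d+1}$ take neither each other, nor themselves, nor any of the longer listed types. So no further edge or node arises. As $t$ is primitive, 3 holds.

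Conversely, given such a graph, give $T_d,T_{d+1}$ primitive types, equal only if the nodes are equal, with $t$ at the terminal node. Define the other types by (1), using the given slashes. The previous paragraph shows that the resulting grammar has the given graph. ∎

### 2.2 The Languages of Looping and Loopless Graphs

A graph as in Theorem 1, or its grammar, is *looping* if $T_d=T_{d+1}$ and *loopless* otherwise. In a looping graph, path $d$ is the *loop* and the earlier paths form the *base*. For now we assume the *standard assignment*, in which $b$ has type $T_0$ and $a$ has type $T_1$.

A *pair* will always mean a pair $(l,r)$ of non-negative integers with $l+r\ge1$. A *code* is a non-empty sequence of pairs. The code of a graph is $(l_1,r_1)\cdots(l_d,r_d)$, where path $i$ carries $l_i$ backslashes and $r_i$ forward slashes. Put
$$w_0=b,\qquad w_1=a,\qquad w_{i+1}=w_i^{l_i}\,w_{i-1}\,w_i^{r_i}.\tag{2}$$
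Let $\psi_{l,r}$ be the substitution $a\mapsto a^lba^r$, $b\mapsto a$. The composition $\Psi=\psi_{l_1,r_1}\circ\cdots\circ\psi_{l_{d-1},r_{d-1}}$ sends $a$ to $w_d$ and $b$ to $w_{d-1}$.

An *expansion* replaces a single occurrence of $a$ by $a^lba^r$. Let $D_{l,r}$ be the set of strings obtainable from $a$ by expansions. Equivalently, it is the least set $D$ which contains $a$ and includes $D^lbD^r$.

**Lemma 1.** *A loopless graph with terminal node $T_j$ generates $\{w_j\}$. A looping graph generates $\Psi(D_{l_d,r_d})$.*

*Proof.* Let $W_i$ be the set of strings of type $T_i$. Path $i$ contributes exactly $W_i^{l_i}W_{i-1}W_i^{r_i}$ to $W_{i+1}$. By induction $W_i=\{w_i\}$, for all $i$ in the loopless case and for $i<d$ in the looping case. In the latter, $W_d$ is the least set which contains $w_d$ and includes $W_d^{l_d}w_{d-1}W_d^{r_d}$. ∎

Write $L(\gamma)$ for the language of the looping graphs with code $\gamma$. For every pair $(l,r)$ and code $\beta$ we have
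$$L((l,r))=D_{l,r},\qquad L((l,r)\beta)=\psi_{l,r}(L(\beta)).\tag{3}$$

The *letter count* $[s]=[x,y]$ lists the numbers of $a$'s and $b$'s in $s$. With $k=l+r$,
$$x=1+(k-1)y\ \text{ for } s\in D_{l,r},\qquad [\psi_{l,r}(s)]=[kx+y,\,x]\ \text{ for all } s.\tag{4}$$
The only strings of $D_{l,r}$ with fewer than two $b$'s are $a$ and $a^lba^r$. Hence $w_d$ is the unique shortest string of $L(\gamma)$, and $w_{d+1}$ is the unique second shortest.

## 3 Learning the Grammars from Strings

A *sample* is a finite non-empty set of non-empty strings over $\{a,b\}$. A grammar is *consistent* with a sample if it generates all its strings. For a sample of total length $n$, operations on integers of $O(\log n)$ bits have unit cost.

**Theorem 2.** *There is an algorithm with the following properties, which runs in time $O(n)$ on a sample $S$ of total length $n$.*

1. *It computes an exact description, by a tree of codes, of the 2-letter rigid grammars consistent with $S$. If $S$ has at least two strings, there are finitely many such grammars.*
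2. *If there is a consistent grammar, it selects one whose language is minimal under inclusion among the languages of consistent grammars.*
3. *Every non-empty language $L$ in the class has a subset $C$ of at most two strings such that the selected grammar generates $L$ whenever $C\subseteq S\subseteq L$.*

*Moreover, the class is identified in the limit by a consistent learner with this running time which is conservative, that is, which changes its hypothesis only when the sample refutes it.*

In a looping grammar $T_d=T_{d+1}=t$. The grammar is therefore determined by its letter assignment, its code, and the order of the slashes on each path. This order does not affect the language and is left implicit in the description. An explicit list would be too long, since at least $\binom{2l}{l}$ grammars are consistent with $\{a,a^lba^l\}$.

### 3.1 Assigning the Letters

We run the search below twice, once on $S$ and once on $S$ with $a$ and $b$ exchanged. It therefore needs to handle only the standard assignment.

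Say that a code $\gamma$ *fits* $S$ if $S\subseteq L(\gamma)$ and $S$ contains a string other than the shortest string of $L(\gamma)$. For samples of two or more strings this just means $S\subseteq L(\gamma)$. Our first goal is to find all fitting codes.

### 3.2 Inferring the Base

Write a string as
$$s=a^{n_0}ba^{n_1}\cdots ba^{n_y},\tag{5}$$
and call the possibly empty substrings $a^{n_i}$ its *runs*. Let $k=l+r$. If $y\ge1$, the only possible preimage of $s$ under $\psi_{l,r}$ is
$$b^{n_0-l}\,a\,b^{n_1-k}\,a\cdots a\,b^{n_{y-1}-k}\,a\,b^{n_y-r},$$
and it exists iff no exponent is negative. If $y=0$, the preimage is $b^{n_0}$. So in linear time we can *decode* a sample by $(l,r)$, replacing each string by its preimage, or find that this is impossible. By (3), the code $(l,r)\beta$ fits $S$ iff $S$ decodes to a sample which $\beta$ fits.

A single string leaves very few choices for the first pair.

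**Lemma 2.** *Let $\gamma$ begin with $(l,r)$, let $k=l+r$, and let $w$ be a string of $L(\gamma)$ other than the shortest. Let $[w]=[x,y]$, and let $p,q$ be the lengths of the first and last runs of $w$. Then $x,y\ge1$, and one of the following holds.*

1. *$\gamma=(l,r)$ and $k=1+(x-1)/y$.*
2. *$y=1$, and $\gamma$ is $(l,r)(1,0)$ or $(l,r)(0,1)$. The language is then $a^lba^ra^*$ or $a^*a^lba^r$, respectively.*
3. *$y\ge2$, the code $\gamma$ has at least two pairs, $k=\lfloor x/y\rfloor$, and $l=p$ or $r=q$.*

*Proof.* By (4) and induction on the code, a string other than the shortest has both letters. It also has more $a$'s than $b$'s, unless the code is $(1,0)$ or $(0,1)$. These two codes have the languages $ab^*$ and $b^*a$.

If $\gamma=(l,r)$, then 1 holds by (4). Otherwise $\gamma=(l,r)\beta$ and $w=\psi_{l,r}(w')$, where $w'$ is not the shortest string of $L(\beta)$ and $[w']=[y,\,x-ky]$. If $\beta$ is $(1,0)$ or $(0,1)$, we have case 2. For any other $\beta$ we get $y>x-ky\ge1$, so $y\ge2$ and $k=\lfloor x/y\rfloor$.

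Finally, let $(l',r')$ be the first pair of $\beta$. If $l'\ge1$, every string of $L(\beta)$ begins with $a$, by (3). Then $w$ begins with $a^lb$, so $l=p$. Otherwise $r'\ge1$, and $r=q$ by symmetry. ∎

The algorithm tries the three cases.

**Algorithm 1.** *The input is a sample $S$. Take a longest string $w$ of $S$, with $x,y,p,q$ as in Lemma 2. If $x=0$ or $y=0$, stop. Otherwise perform each of the following steps.*

1. *If $k=1+(x-1)/y$ is an integer, report every pair $(l,r)$ with sum $k$ for which $S\subseteq D_{l,r}$.*
2. *If $y=1$ and all strings of $S$ have the form $a^pba^j$, report every code $(p,r)(1,0)$ with $r<q$ and $r\le\min j$. If $y=1$ and all have the form $a^jba^q$, report every code $(l,q)(0,1)$ with $l<p$ and $l\le\min j$.*
3. *If $y\ge2$, consider the at most two pairs $(l,r)$ with sum $\lfloor x/y\rfloor$ and with $l=p$ or $r=q$. For each one which decodes $S$, call the algorithm on the decoded sample, and prefix $(l,r)$ to the codes reported.*

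The output is stored in the tree of recursive calls, so prefixing a pair just means labeling an edge of that tree.

**Lemma 3.** *Algorithm 1 reports exactly the codes which fit $S$, in time $O(n)$.*

*Proof.* Decoding shortens the sample. Correctness follows from Lemma 2 by induction on its total length.

Step 1 takes linear time, as Sect. 3.3 will show independently. So each call, apart from its recursive calls, takes time linear in its own sample. It remains to add up the lengths of these samples.

Suppose a call makes two recursive calls. The pairs $(p,k-p)$ and $(k-q,q)$, where $k=\lfloor x/y\rfloor$, are then distinct and both decode $w$. Hence $p+q>k$. The first preimage of $w$ therefore ends in $b$, and the second begins with $b$. A string ending in $b$ can be decoded only with $r=0$, and one beginning with $b$ only with $l=0$. Thus each of the two calls makes at most one recursive call. It follows that there are at most $2^{\lceil j/2\rceil}$ calls at depth $j$.

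At depth $j$, each letter stands for a copy of $w_j$ or $w_{j+1}$ in the original sample. From $|w_{i+1}|\ge|w_i|+|w_{i-1}|$ we get $|w_j|\ge(3/2)^{j-1}$. The total length of all the samples is at most
$$n\sum_{j\ge0}2^{\lceil j/2\rceil}(2/3)^{j-1},$$
which is $O(n)$ because $\sqrt2<3/2$. ∎

*Example 1.* For $S=\{aba,\,abaababa\}$ the search has two branches:
$$S\xrightarrow{(1,0)}\{ab,\,abaab\}\xrightarrow{(1,0)}\{a,\,aba\},\qquad S\xrightarrow{(0,1)}\{ba,\,babaa\}\xrightarrow{(0,1)}\{a,\,aab\}.$$
The fitting codes are $(1,0)(1,0)(1,1)$ and $(0,1)(0,1)(2,0)$.

### 3.3 Inferring the Loop

We need a membership test for $D=D_{l,r}$. Undoing expansions greedily does not work: $aabaabaaa$ is in $D_{2,2}$, but contracting its first five letters gives $abaaa$, which is not.

Reversing strings exchanges $l$ and $r$, so assume $l\ge r$, and put $k=l+r$. A string with letter count $[x,y]$ has *weight* $x-(k-1)y$. Consider two conditions on a string.

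**(A)** Every $b$ is immediately followed by $a^r$.

**(B)** Every $b$ is immediately preceded by a substring of weight at least $l$, called a *support* of that $b$.

**Lemma 4.** *Let $l\ge r$. Every string in $D^j$ has weight $j$ and satisfies (A) and (B). Conversely, a string of weight $j\ge r$ which satisfies (A) and (B) is in $D^j$.*

*Proof.* The strings of $D^j$ are those obtained from $a^j$ by expansions. An expansion preserves weights, and the new $b$ satisfies both conditions. The old $b$'s keep their supports. They also keep (A), because the substituted string begins with $a^l$ and $l\ge r$.

For the converse, write the string as in (5) and use induction on $y$, the case $y=0$ being trivial. We may extend each support leftwards so that it begins with a whole run. If $n_{i-1}\ge l$, then by (A) we can undo an expansion at the $i$-th $b$. This replaces $a^{n_{i-1}}ba^{n_i}$ by one run of length $n_{i-1}+n_i-(k-1)$. It suffices to do so while preserving (A) and (B).

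Suppose $n_{i-1}\ge k$ for some $1\le i\le y$, and contract there. The new run is longer than $a^{n_i}$, so (A) is preserved. A support which began with $a^{n_i}$ can now begin with the new run. The other supports of the remaining $b$'s keep their weights.

Otherwise, every block $a^{n_i}b$ with $i<y$ has weight at most $0$. The support of the last $b$ then forces $n_{y-1}\ge l$, and we contract at that $b$. The remaining supports are untouched. The new last run is preceded only by blocks of weight at most $0$, so its length is at least $j\ge r$. Thus (A) is preserved too. ∎

A string $s\ne a$ is in $D$ iff $s=ubv$ with $u\in D^l$ and $v\in D^r$. Lemma 4 applies to both parts, so $s\in D$ iff

> $(*)$ $s$ has weight $1$, satisfies (A) and (B), and has a suffix $bv$ such that $v$ has weight $r$ and satisfies (B).

Indeed, under $(*)$ the remaining prefix $u$ has weight $l$ and inherits (A) and (B) from $s$, while $v$ inherits (A).

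To check (B) for all suffixes at once, let $\delta(v)$ be the least $c\ge0$ for which $a^cv$ satisfies (B). It is $0$ for the empty string, and
$$\delta(a^mv)=\max(0,\delta(v)-m),\qquad \delta(bv)=\begin{cases}l&\text{if }\delta(v)=0,\\ \delta(v)+k-1&\text{otherwise.}\end{cases}\tag{6}$$
Only the last case needs comment. If a $b$ of $v$ has no support inside $v$, its best candidate in $a^cbv$ is the whole preceding prefix. So the weight $c-(k-1)$ of $a^cb$ must reach $\delta(v)$. This makes $c\ge k\ge l$, which also supports the new $b$.

**Algorithm 2.** *The input is a sample $S$ and an integer $k\ge1$.*

1. *If some string of $S$ has weight other than $1$, report nothing and stop. Otherwise discard the string $a$, if present, and compute the run lengths of the other strings.*
2. *For each pair $(l,r)$ with sum $k$ and $l\ge r$, scan each list of run lengths from right to left, maintaining the weight of the suffix read and, by (6), its value of $\delta$. Report the pair if $(*)$ holds for every string.*
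3. *Treat the pairs with $l<r$ in the same way, reversing the strings and exchanging $l$ and $r$.*

A string $s$ of weight $1$ with $y\ge1$ occurrences of $b$ has length $ky+1$. It is scanned $k+1$ times at a cost of $O(y)$ each, which is $O(|s|)$ in all. So Algorithm 2 performs step 1 of Algorithm 1 in linear time.

### 3.4 Selecting a Grammar

Define the *rank* of a looping grammar to be $(|w_d|,\ \min(l_d,r_d))$, and order ranks lexicographically. The learner will select a grammar of greatest rank. In Example 1 the ranks are $(3,1)$ and $(3,0)$, so the first code is selected.

**Lemma 5.** *Every looping grammar $G$ generates two strings such that any looping grammar $G'$ which generates both, and has rank at least that of $G$, satisfies $L(G')=L(G)$.*

*Proof.* Write $(l,r)=(l_d,r_d)$ and $k=l+r$. Ranks are unchanged by exchanging the letters, and by reversing all strings and slashes. So we may assume that $G$ has the standard assignment and that $l\ge r$. In $a^lba^r$, expand the $a$ just before the $b$, and then the first letter of the result. This gives
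$$u=a^l\,b\,a^{2l+r-2}\,b\,a^r\,b\,a^r\in D_{l,r}.$$
The two strings are $w_d=\Psi(a)$ and $\Psi(u)$.

Use primes for the data of $G'$, exchanging the letters in the strings $w'_i$ and in the values of $\Psi'$ if its assignment is not standard. Since $G'$ generates $w_d$, the assumption on ranks gives $w'_{d'}=w_d$ and $\min(l',r')\ge r$. Also $\Psi(u)=\Psi'(u')$ for some $u'\in D_{l',r'}$.

*The paths have the same lengths.* By (4), $[\Psi(u)]-[w_d]$ is a positive multiple of $[w_{d+1}]-[w_d]=[\Psi(a^{k-1}b)]$. The entries of this vector are coprime, because those of $[k-1,1]$ are and the maps in (4) preserve greatest common divisors. The same holds for $G'$, so $[w'_{d'+1}]=[w_{d+1}]$.

Since $1=|w_1|<|w_2|<\cdots$, Euclid's algorithm on $|w_{d+1}|$ and $|w_d|$ has the quotients $k_d,\dots,k_2,k_1+1$, by (2). Hence $d'=d$ and $k'_i=k_i$ for all $i$. Running (2) backwards on letter counts gives $[w'_1]=[w_1]$, so $G'$ has the standard assignment too.

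*The bases differ by a shift.* Regard $\psi_{i,j}$ as an automorphism of the free group on $a,b$, with inverse $a\mapsto b$, $b\mapsto b^{-i}ab^{-j}$. We have $\psi_{i,j}(v)=a^i\,\psi_{0,i+j}(v)\,a^{-i}$ for all $v$. So, modulo the normal subgroup of inner automorphisms, $\psi_{i,j}$ depends only on $i+j$. Therefore there is a $g$ with $\Psi'(v)=\Psi(gvg^{-1})$ for all $v$. As $\Psi'(a)=\Psi(a)$, the element $g$ commutes with $a$, and so $g=a^e$ for an integer $e$. Consequently
$$u'=a^{l-e}\,b\,a^{2l+r-2}\,b\,a^r\,b\,a^{r+e}.$$

*The languages agree.* Suppose $l'\ge r'$, and apply Lemma 4 to $u'$. The second $b$ gives $r'\le r$. Since $r'\ge r$ and $l'+r'=k$, we get $(l',r')=(l,r)$. The first and last $b$ now give $l-e\ge l$ and $r+e\ge r$. Thus $e=0$, $\Psi'=\Psi$ and $L(G')=L(G)$.

Suppose $l'<r'$. By the mirror image of Lemma 4, every $b$ of $u'$ is preceded by $a^{l'}$ and followed by a substring of weight at least $r'$. The third $b$ gives $l'\le r$, so $(l',r')=(r,l)$ and $r<l$. The first and last $b$ give $l-e\ge r$ and $r+e\ge l$, so $e=l-r$. The second $b$ is then followed by $a^rba^l$, whose prefixes have weight at most $\max(r,1)$. Hence $r<l\le\max(r,1)$, which means $l=1$, $r=0$ and $e=1$. In this case $L(G')=\Psi'(b^*a)=\Psi(ab^*)=L(G)$. ∎

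*Proof of Theorem 2.* Run Algorithm 1 for both letter assignments. The lengths $|w_i|$, and with them the ranks, are computed along the output tree by (2), in constant time per entry.

*The consistent grammars.* If $S\subseteq\{a,b\}$, they are the grammars which give type $t$ to the letters in $S$. There is only one when $S=\{a,b\}$. For any other sample of two or more strings, they are the looping grammars whose codes fit. These are finite in number, and Lemma 3 finds their codes.

There remains $S=\{w\}$ with $|w|\ge2$. The fitting codes account for the grammars in which $w$ is not the shortest string. In the others, $w=w_j$ for the terminal node $T_j$, where we take $j=d$ if the graph is looping. This says that $w$ is the second shortest string of $L(\gamma)$, where $\gamma$ consists of the first $j-1$ pairs. Such codes $\gamma$ fit $S$, and are recognized in the output by $|w_j|=|w|$. The remaining grammars are thus those with terminal node $T_j$ which either are loopless with such a code $\gamma$, or have as their code such a $\gamma$ followed by one arbitrary pair. This proves 1.

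*The selection.* If $S\subseteq\{a,b\}$, or if $S=\{w\}$ and a code $\gamma$ of the kind just described exists, select an edgeless or loopless grammar with language exactly $S$. This language is clearly minimal.

Otherwise all consistent grammars are looping and have fitting codes. Select any one, $G'$, of greatest rank. If $G$ is consistent and $L(G)\subseteq L(G')$, then $G'$ generates the two strings of Lemma 5 for $G$, and so $L(G')=L(G)$. The selected graph can be written out in linear time, since $\sum k_i<|w_{d+1}|\le n$. This proves 2.

For 3, take $C=L$ if $L$ is finite. Otherwise let $G$ be a looping grammar for $L$, and let $C$ consist of the two strings of Lemma 5. Whenever $C\subseteq S\subseteq L$, the grammar $G$ is consistent, so the selected grammar has at least its rank and generates $L$.

*The learner.* A grammar which may be selected for one sample may also be selected for any larger sample that it generates, since its competitors can only become fewer. The learner therefore keeps its hypothesis as long as it is consistent. This is checked by looking up its code in the output tree, or directly if its language is finite. The learner is conservative, and once $C$ has appeared its hypothesis is correct and never changes. ∎

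## 4 Conclusion

Every infinite language of a 2-letter rigid grammar is, up to exchanging the letters, the image of some $D_{l,r}$ under a sequence of substitutions $\psi_{i,j}$. A learner can undo these substitutions one at a time, keep every alternative, and test every possible loop, all in linear time. Comparing the surviving grammars is a separate matter, settled by Lemma 5.

The argument relies on having two letters, which makes the types unfold as in Euclid's algorithm. It makes no claim about larger alphabets.
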